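# Depth Decides What Deep CCA Identifies: Finite-Sample Analysis Under Multilayer Post-Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep canonical correlation analysis (DeepCCA) recovers the components shared by two views up to an affine map when each view has passed through one layer of unknown scalar distortions. Under general nonlinear mixing, it recovers them only up to an unknown nonlinear map, unless their distribution is restricted. This paper treats views generated by networks of any depth $L$ in which all weights and all activation functions are unknown. For generic activations, the outcome is decided by the depth of the encoders, whatever their finite width. Encoders with fewer than $L$ layers cannot match the views, and encoders with more can match them while distorting the shared components. Encoders with exactly $L$ layers identify these components up to an affine map if and only if a linear-algebraic condition on the first mixing matrices holds. The main result is a finite-sample version. Uniformly over sufficiently smooth encoders of any fixed width, the identification error lies between $v^{1/2}/2$ and $Cv^{1/2-\epsilon}$, where $v$ is the training loss, up to a sampling term of arbitrarily high polynomial order. No independence, parametric prior, decoder, or invertibility constraint is used.**

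***Index Terms*—Deep canonical correlation analysis, multilayer post-nonlinear mixture, identifiability, overparameterization, sample complexity**

## I. Introduction

Canonical correlation analysis (CCA) looks for features on which two views of the same entity agree. Under a linear mixture model, agreement identifies the shared latent components up to a linear map, however strong the view-specific interference is [3]. DeepCCA [4] computes the features with multilayer networks. It is natural to ask whether the guarantee survives.

Lyu and Fu [1] showed that it does under the *post-nonlinear mixture* (PNM) model, in which one linear mixture is followed by unknown scalar distortions. They later gave a finite-sample bound [2] and suggested that their approach should extend to other nonlinear learning problems. Their argument differentiates the matching equation twice. This yields a linear system that bounds the remaining nonlinearity by derivatives of the matching residual.

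In both works, the generator and the encoder have a single mixing layer. Neural networks only parameterize scalar functions. With more layers, the arguments of the unknown functions are themselves unknown, and the linear system disappears. A wide encoder also has redundant units, which can merge or cancel. Identifiability alone then says little about the effect of a small positive loss.

**Contributions.** We prove affine identifiability and a finite-sample guarantee for generic generators of every depth and encoders of every finite width. The guarantee applies to all encoders in the class, including those that do not minimize the loss, and its exponent in the loss is optimal up to an arbitrary $\epsilon$. We also show that the conditions on the encoder depth and on the first mixing matrices are necessary. The key step is an inequality that plays the role of the linear system of [2] at every depth and remains valid at degenerate encoders.

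## II. Background

### A. Generative Model and Deep CCA

View $q\in\{1,2\}$ has the latent vector $\boldsymbol z^{(q)}=(\boldsymbol s,\boldsymbol c^{(q)})$. Here $\boldsymbol s\in\mathbb R^D$ is shared, $\boldsymbol c^{(q)}\in\mathbb R^{D_q}$ is private, and $D,D_q\ge1$. When discussing one view, we drop $q$ and write $n=D+D_q$. The observation $\boldsymbol x=\boldsymbol G(\boldsymbol z)$ is generated by

$$\boldsymbol y_0=\boldsymbol z,\qquad \boldsymbol t_l=\boldsymbol A_l\boldsymbol y_{l-1},\qquad y_{l,j}=g_{l,j}(t_{l,j}),\qquad \boldsymbol x=\boldsymbol y_L, \tag{1}$$

for $l\in[L]$ and $j\in[M_l]$. The matrices $\boldsymbol A_l$ and the *activations* $g_{l,j}\in C^\infty(\mathbb R)$ are unknown. We call $t_{l,j}$ a *generator unit* of layer $l$. The PNM model is the case $L=1$.

An *encoder* of depth $L'$ and width $R$ has units arranged in levels $1,\dots,L'+1$. A unit of level 1 is a linear form $\boldsymbol\omega^\top\boldsymbol x$. Each later unit has the form

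$$v=\sum_{u}h_{vu}(u),$$

where $u$ runs over the previous level and the *edge functions* $h_{vu}:\mathbb R\to\mathbb R$ are learned. The last level is the output, and every other level has at most $R$ units. This covers fully connected networks with $L'$ hidden layers and a linear output, with fixed or trainable smooth activations. It also covers Kolmogorov–Arnold networks and the encoders of [1], [2].

Given $N$ samples, DeepCCA minimizes

$$v_N=\frac1N\sum_{\ell=1}^N\big\|\boldsymbol F^{(1)}(\boldsymbol x^{(1)}_\ell)-\boldsymbol F^{(2)}(\boldsymbol x^{(2)}_\ell)\big\|_2^2 \tag{2}$$

over encoders with $D$ outputs. The outputs are required to be *whitened*, that is, to have zero mean and identity covariance. We write $v_\infty$ for the population loss. Success is measured by

$$\mathrm{err}=\min_{\boldsymbol\Theta,\boldsymbol b}\ \max_{q}\ \sup_{\boldsymbol z^{(q)}}\big\|\boldsymbol F^{(q)}(\boldsymbol G^{(q)}(\boldsymbol z^{(q)}))-\boldsymbol\Theta\boldsymbol s-\boldsymbol b\big\|_2, \tag{3}$$

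where the supremum is over the latent support. This accounts for both leakage of $\boldsymbol c^{(q)}$ and distortion of $\boldsymbol s$, on seen and unseen data.

### B. Existing Theory and the Remaining Gap

For $L=1$, the theorem of [1] gives affine identifiability when each view has at most $D_q(D_q+1)/2$ channels. The analysis in [2] bounds the leakage of the private components. Its statistical term is of order $N^{-1/8}$ when the Rademacher complexity is of order $N^{-1/2}$. A single-view counterpart appears in [5].

For unrestricted generators, matching identifies $\boldsymbol s$ up to an arbitrary invertible map [6], [7]. The finite-sample bound of [6] controls leakage but not distortion. Han, Matthes, and Shen [8], [9] obtain affine identifiability from Gaussian or Lancaster-type latent laws and a separation of the canonical correlations. The finite-sample bound of [9] is for fixed encoders.

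A separate literature recovers a network from its input–output map. It covers known activations [10], [11], including a generic depth hierarchy for ReLU networks [11], as well as polynomial activations [12] and shallow Kolmogorov–Arnold networks [13]. Stable sampling of tanh networks is studied in [14]. In DeepCCA the target output is never observed, and matching determines at most its level sets.

To our knowledge, no earlier result gives affine recovery by (2) under (1) for $L\ge2$ without a distributional prior, even with unlimited data.

## III. Main Result

**Assumption 1** The latent samples are i.i.d. on $[-1,1]^d$, where $d=D+D_1+D_2$, with a density bounded below by some $p_0>0$.

**Assumption 2** In each view, the rows of $\boldsymbol A_1,\ \boldsymbol A_2\boldsymbol A_1,\ \dots,\ \boldsymbol A_L\cdots\boldsymbol A_1$, taken together, are pairwise linearly independent. Each row $\boldsymbol a_j^\top$ of $\boldsymbol A_1$ has a nonzero private part.

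Let $\mathcal Q_q$ be the space of symmetric $D\times D$ matrices $\boldsymbol S$ such that $\boldsymbol s^\top\boldsymbol S\boldsymbol s$ is a linear combination of the quadratic forms $(\boldsymbol a_j^\top\boldsymbol z)^2$ of view $q$.

**Assumption 3** $\mathcal Q_1\cap\mathcal Q_2=\{\boldsymbol 0\}$.

Suppose that the weights have a joint density and that all $M_l\ge n$. Then Assumption 2 holds almost surely. So does Assumption 3 if, in at least one view,

$$M_1\le DD_q+D_q(D_q+1)/2.$$

Indeed, the right side is the dimension of the symmetric $n\times n$ matrices modulo those supported on the shared block. The matrices $\boldsymbol a\boldsymbol a^\top$ span this quotient, so $M_1$ generic ones are independent in it. A square $\boldsymbol A_1$ always satisfies the inequality, and the later layers may be arbitrarily wide.

Give tuples of activations the topology of uniform convergence of each derivative on compact sets. Call an open set *full* if, for some $k$ and every $\boldsymbol g$, it contains $\boldsymbol g+\boldsymbol\pi$ for almost every tuple $\boldsymbol\pi$ of polynomials of degree at most $k$. A *generic* set is a countable intersection of full open sets. It is residual, and prevalent in the sense of [15].

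For example, start from any activations and add to each an independent copy of $\varsigma\sum_{i\ge0}U_it^i/i!$, where $\varsigma>0$ and the $U_i$ are i.i.d. uniform on $[-1,1]$. By Fubini's theorem, the result lies in any given generic set almost surely.

For $\Lambda\ge1$, let $\mathcal F(R,r,\Lambda)$ be the class of encoders of depth at most $L$ and width $R$ with $C^r$ edge functions such that $\|\boldsymbol\omega\|_2$, $|h(0)|$, and $\|h^{(i)}\|_\infty$ for $1\le i\le r$ are all at most $\Lambda$.

**Theorem 1** *Fix the weights, and let Assumptions 1 and 2 hold. The following is true for all activations in a generic set. For every $R$, $\epsilon\in(0,1/2)$, and $\kappa>0$ there is an integer $r$, and for every $\Lambda$ there is a constant $C$, such that for all $N$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all pairs $\boldsymbol F^{(1)},\boldsymbol F^{(2)}\in\mathcal F(R,r,\Lambda)$ satisfy:*

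*(a) Under Assumption 3,*

$$\tfrac12\,v_N^{1/2}\ \le\ \mathrm{err}\ \le\ C\left[v_N^{1/2-\epsilon}+\Big(\frac{\log(2N/\delta)}{N}\Big)^{\kappa}\right]. \tag{4}$$

*(b) If either encoder has depth less than $L$, the upper bound holds with $\boldsymbol\Theta=\boldsymbol0$ in (3).*

Thus the training loss, which can be observed, nearly determines the order of the identification error. For whitened encoders, the sample standard deviation of $\boldsymbol e^\top\boldsymbol\Theta\boldsymbol s$ is at least $1-\mathrm{err}$ for every unit vector $\boldsymbol e$. Hence $\boldsymbol\Theta$ is nonsingular in (a) once $\mathrm{err}<1$. For the same reason, the loss of whitened encoders in (b) stays above a positive constant for large $N$.

Call the model *invertible* if every $\boldsymbol A_l$ has full column rank and no $g_{l,j}'$ vanishes on the range of $t_{l,j}$. The recursion $\boldsymbol y_{l-1}=\boldsymbol A_l^\dagger\boldsymbol g_l^{-1}(\boldsymbol y_l)$ then gives an encoder of depth $L$ that outputs $\boldsymbol s$. Whenever the class contains its whitened version in both views, every minimizer of (2) has $v_N=0$, and its error is $O((\log N/N)^\kappa)$.

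**Theorem 2** *Let Assumptions 1 and 2 hold, and let the model be invertible with activations in the generic set of Theorem 1. Consider $C^\infty$ encoders of arbitrary finite width that are whitened in the population.*

*(a) If either depth is less than $L$, then $v_\infty>0$.*

*(b) Let both depths equal $L$. Then every pair with $v_\infty=0$ outputs a nonsingular affine image of $\boldsymbol s$ if and only if Assumption 3 holds.*

*(c) If both depths exceed $L$, some pair with $v_\infty=0$ outputs a non-affine injective function of $\boldsymbol s$.*

## IV. Proof of Main Theorem

Write $\boldsymbol\gamma(\boldsymbol z)$ for the Taylor coefficients $\gamma_{l,j,i}(\boldsymbol z)=g_{l,j}^{(i)}(t_{l,j}(\boldsymbol z))/i!$, $i\ge1$. The proof rests on the following inequality for one view.

**Lemma 1** *Fix weights satisfying Assumption 2, a width $R$, and $\theta\in(0,1)$. There are an integer $k\ge2$ and a nonzero real polynomial $Q$ in finitely many $\gamma_{l,j,i}$ with the following property.*

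*Let $F$ be a scalar $C^k$ encoder of depth $L$ and width $R$. Let $\psi(\boldsymbol s)$ be any $C^k$ function, and put $\phi=F\circ\boldsymbol G-\psi$. Suppose that $|Q(\boldsymbol\gamma(\boldsymbol z))|\ge1/B$ at some $\boldsymbol z\in[-1,1]^n$. Suppose also that $B$ bounds the weights $\boldsymbol\omega$ and, at this point, the derivatives of orders $1,\dots,k$ of $\psi$ and of the edge functions. Then*

$$\mathrm{dist}\big(\nabla_{\boldsymbol s}^2\psi(\boldsymbol s),\mathcal Q_q\big)\le C\max_{1\le|\alpha|\le k}|\partial^\alpha\phi(\boldsymbol z)|^{\theta}, \tag{5}$$

*where $C$ depends only on $B,R,\theta$, and the model. If $F$ has depth $L-1$, the same bound holds for $\|\nabla\psi(\boldsymbol s)\|_2$.*

Subsections A–E prove the lemma. The idea is to vary the derivatives of one true activation while holding most of the encoder fixed. We do this over a field of power series, in which a parameter $\tau$ describes a degenerating family of encoders.

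### A. A Formal Setting

Regard the $\gamma_{l,j,i}$ as indeterminates. Let $\mathbb K$ be any field containing $\mathbb K_0=\mathbb R(\boldsymbol\gamma)$, let $\mathcal O=\mathbb K[[\tau]]$, and let $\mathbb F$ be the fraction field of $\mathcal O[[\boldsymbol z]]$. Use $g_{l,j}(t)=\sum_{i\ge1}\gamma_{l,j,i}t^i$ in (1). The encoder weights are arbitrary elements of $\mathcal O$. The edge functions and $\psi$ are arbitrary power series over $\mathcal O$ without constant term.

Fix $\rho\in(0,1)$. For $f\in\mathcal O[[\boldsymbol z]]$, let $|f|$ be the largest value of $2^{-m}\rho^{|\alpha|}$ over the monomials $\tau^m\boldsymbol z^\alpha$ that occur in $f$. This is multiplicative and satisfies $|f+f'|\le\max(|f|,|f'|)$, so it extends to $\mathbb F$. Power series have $|f|\le1$, and nonzero elements of $\mathbb K$ have $|f|=1$. For arrays we take the maximum over the entries.

In Subsections A–D, *bounded* means bounded in terms of $R$ and the dimensions in (1). We write $x\preceq x'$ if $x\le\rho^{-T}x'$ for a bounded $T$. In particular, $T$ does not depend on $\rho$, $\mathbb K$, $\psi$, or the encoder's coefficients.

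Fix a generator unit $t=t_{l,j}$ with activation $g$. In characteristic zero, derivations extend to every field extension. Extend $\partial/\partial\gamma_{l,j,i}$ to $\mathbb K$, let it act on the coefficients of power series, and call the result $\chi_i$. Since $t$ involves only earlier layers, $\chi_it=0$. Therefore

$$\chi_i\big(g^{(b)}(t)\big)=(t^i)^{(b)},\qquad \chi_i\big(\zeta(\boldsymbol w)\big)=(\chi_i\zeta)(\boldsymbol w)+\nabla\zeta(\boldsymbol w)^\top\chi_i\boldsymbol w \tag{6}$$

for any series $\zeta$, where $(t^i)^{(b)}$ is the $b$th derivative in $t$. We also have

$$|\chi_if|\le|f|,\qquad |\partial_af|\le\rho^{-1}|f|,$$

where $\partial_a=\partial/\partial z_a$. These bounds are clear for power series and pass to $\mathbb F$ by the quotient rule.

Let $\nabla v\wedge\nabla t$ denote the array of $2\times2$ minors of two gradients. Distinct generator units $t,t'$ satisfy

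$$|t|=\rho,\qquad|\nabla t\wedge\nabla t'|=1. \tag{7}$$

Indeed, by Assumption 2, their linear parts are independent when all $\gamma_{l,j,1}=1$. They are therefore independent over $\mathbb K_0$.

A series $v$ without constant term is *transversal* to $t$ if $|\nabla v|\preceq|\nabla v\wedge\nabla t|$. There is then a vector field $X$ with

$$Xv=0,\qquad Xt=1,\qquad |Xf|\preceq|f|\quad\text{for all }f\in\mathbb F.$$

For $v\ne0$, choose a largest minor and take

$$X=\frac{\partial_bv\,\partial_a-\partial_av\,\partial_b}{\partial_at\,\partial_bv-\partial_bt\,\partial_av}.$$

For $v=0$, take $X=(\partial_at)^{-1}\partial_a$ with $|\partial_at|=1$. We also call the tuple $\boldsymbol s$ transversal to every unit of layer 1. In that case the last formula gives such an $X$, with $z_a$ a private coordinate.

### B. Varying One Activation

The first step is Abel's elimination method for functional equations [16], with control of sizes.

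**Lemma 2** *Let $w_e$ be boundedly many series or tuples transversal to $t$, and let $\lambda_e\in\mathbb F$. There is a linear differential operator $P$ of bounded order $p'$ such that:*

*(i) $|Pf|\preceq|f|$ for all $f$, and $P(\lambda_e\zeta(w_e))=0$ for all $e$ and all series $\zeta$.*

*(ii) Its coefficients are real rational functions of $\lambda_e,\nabla w_e,\nabla t$, and their derivatives of bounded order.*

*(iii) For bounded $p$ and $\mu_0,\dots,\mu_p\in\mathbb F$, there are $\mu'_b\in\mathbb F$ such that, for every series $\eta$,*

$$P\sum_{b\le p}\mu_b\eta^{(b)}(t)=\sum_{b\le p+p'}\mu'_b\eta^{(b)}(t).$$

*They satisfy $\mu'_{p+p'}=\mu_p$ and $\max_b|\mu_b|\preceq\max_b|\mu'_b|$.*

*Proof:* Start from $\sum_e\lambda_e\zeta_e(w_e)$ with unspecified $\zeta_e$. Call an expression $\lambda\,(\partial^\alpha\zeta_e)(w_e)$ with $\lambda\ne0$ an $e$-term. If $X_e$ is the vector field of $w_e$, this term is annihilated by

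$$Y=X_e-(X_e\lambda)/\lambda .$$

Moreover, $|Yf|\preceq|f|$, however small $\lambda$ is. The operator $Y$ turns any other $e$-term into at most one $e$-term. It turns an $e'$-term into at most $n+1$ $e'$-terms.

Remove the 1-terms one at a time, then the 2-terms, and so on. This takes a bounded number of steps, and the product $P$ of the factors satisfies (i) and (ii).

Since $X_et=1$, one factor replaces $\mu_b$ by $\mu_{b-1}+Y\mu_b$, where coefficients out of range are zero. The top coefficient is preserved. The old coefficients are recovered from the new ones in descending order, with a bounded number of applications of $Y$. This proves (iii). ∎

**Lemma 3** *Let $(\zeta_{e,i}(w_e))_{i\ge1}$ be boundedly many sequences, where the $\zeta_{e,i}$ are series and each $w_e$ is transversal to $t$. Let $p$ be bounded, and let $\eta_0,\dots,\eta_p\in\mathbb F$ satisfy $|\eta_b|\le1$. There are a bounded $I$ and $\xi_1,\dots,\xi_I\in\mathbb F$ with $|\xi_i|\preceq1$ such that*

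$$\sum_i\xi_i\zeta_{e,i}(w_e)=0\quad\text{for all }e,\qquad \sum_i\xi_i(t^i)^{(b)}=\eta_b\quad\text{for }b\le p. \tag{8}$$

*The $\xi_i$ lie in the field $\mathbb F_1$ generated over $\mathbb R$ by $t$, the $\eta_b$, and the $\zeta_{e,i}(w_e)$ with $i\le I$.*

*Proof:* For arbitrary $\mu_b,\lambda_e\in\mathbb F$, put

$$f_i=\sum_{b\le p}\mu_b(t^i)^{(b)}+\sum_e\lambda_e\zeta_{e,i}(w_e).$$

Lemma 2 gives $Pf_i=\sum_{b<I}\mu'_b(t^i)^{(b)}$. Padding with zeros, we may take $I$ bounded and independent of the $\mu_b$ and $\lambda_e$.

The matrix $((t^i)^{(b)})$, with $1\le i\le I$ and $0\le b<I$, has entries of size at most 1. By the Vandermonde formula, its determinant is a nonzero integer times $t^I$. Cramer's rule gives

$$\max_b|\mu_b|\preceq\max_b|\mu_b'|\preceq\max_{i\le I}|f_i|.$$

Now let $\mu_b,\lambda_e$ range over $\mathbb F_1$. The vectors $(f_i)_{i\le I}$ form a subspace of $\mathbb F_1^I$. By the last display, $(f_i)\mapsto\sum_b\eta_b\mu_b$ is a well-defined linear functional on this subspace, of norm $\preceq1$.

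Choose a basis of the subspace and a maximal minor of largest size. By Cramer's rule, projection onto the coordinates of this minor is an isometric isomorphism. The functional therefore equals $\sum_i\xi_if_i$ with $\xi_i\in\mathbb F_1$ and $|\xi_i|\preceq1$. Comparing the coefficients of $\lambda_e$ and $\mu_b$ gives (8). ∎

We next describe the functions that can be held fixed. Let $\boldsymbol y$ be $M_l$ free variables, for which $\boldsymbol y_l=\boldsymbol y_l(\boldsymbol z)$ may be substituted. Call $W\in\mathcal O[[\boldsymbol y]]$ *passive* for $t=t_{l,j}$ if

$$\chi_iW=\sum_e\Gamma_e\,\zeta_{e,i}(U_e)\quad\text{for all }i. \tag{9}$$

Here the number of terms is bounded, the $\zeta_{e,i}$ are univariate series, $\Gamma_e,U_e\in\mathcal O[[\boldsymbol y]]$ do not depend on $i$, and each $U_e(\boldsymbol y_l)$ is transversal to $t$.

The following rules are immediate from (6).

- Constants in $\mathcal O$ are passive, with $U_e=0$. So are series annihilated by all $\chi_i$.
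- Sums, products, and partial derivatives of passive series are passive.
- If $U$ is passive and $U(\boldsymbol y_l)$ is transversal to $t$, then $\zeta(U)$ is passive for *every* univariate series $\zeta$.

We apply these rules only boundedly many times.

Given boundedly many passive series $W$, apply Lemma 3 to the sequences in (9), evaluated at $\boldsymbol y_l$. Then $\Delta=\sum_i\xi_i\chi_i$ is a derivation of $\mathbb F$ satisfying

$$|\Delta f|\preceq|f|,\qquad \Delta\big(g^{(b)}(t)\big)=\eta_b\ \ (b\le p),\qquad \Delta\big(W(\boldsymbol y_l)\big)=\eta_0\,(\partial_jW)(\boldsymbol y_l). \tag{10}$$

It annihilates every series over $\mathbb K_0$ that does not involve the coefficients of $g$. If $l=1$, we can also make it annihilate boundedly many prescribed series $\zeta(\boldsymbol s)$, by including the sequences $(\chi_i\zeta)(\boldsymbol s)$.

### C. Each Encoder Level Undoes at Most One Layer

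**Lemma 4** *Let $v$ be an encoder unit of level $p\le L$. Put $l=L-p+1$, and write $v=V(\boldsymbol y_l)$ by composing the later generator layers with the encoder.*

*(i) $V$ is passive for every unit of layer $l$. So are the encoder units of lower level, written in the same variables. Each $U_e$ in (9) can be taken to be zero or one of these lower units.*

*(ii) $v$ is transversal to every unit of the layers before $l$.*

*(iii) If $p=L$, then $|\nabla v|\preceq|\nabla_{\boldsymbol c}v|$.*

*Proof:* We use induction on $p$. By (ii) for the lower levels, their units are transversal to all units of layer $l$. The map from $\boldsymbol y_l$ to $\boldsymbol x$ does not involve the activations of layer $l$. The rules for passive series now give (i).

Fix $j\in[M_l]$. For (ii), let $t'$ be a unit of an earlier layer. By (7), there are $a,b$ such that $Z=\partial_bt'\,\partial_a-\partial_at'\,\partial_b$ satisfies $|Zt_{l,j}|=1$. For (iii), let $Z$ be a private partial derivative with $|Zt_{1,j}|=1$. In both cases,

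$$Zv=\sum_{j'}(\partial_{j'}V)(\boldsymbol y_l)\;g'_{l,j'}(t_{l,j'})\;Zt_{l,j'} .$$

Apply (10) for $t_{l,j}$, with $\eta_0=0$, $\eta_1=1$, and the passive series $\partial_{j'}V$. The only factor on the right that $\Delta$ does not annihilate is $g'_{l,j}(t_{l,j})$. Hence

$$|(\partial_jV)(\boldsymbol y_l)|=|\Delta(Zv)|\preceq|Zv|.$$

By the chain rule, $|\nabla v|\le\max_j|(\partial_jV)(\boldsymbol y_l)|$. Finally, $Zv$ is an entry of $\nabla v\wedge\nabla t'$ in (ii), and an entry of $\nabla_{\boldsymbol c}v$ in (iii). ∎

If $F$ has depth $L-1$, its output $v$ has level $L$, and $\nabla_{\boldsymbol c}v=\nabla_{\boldsymbol c}\phi$. Part (iii) gives

$$|\nabla\psi|\le\max(|\nabla v|,|\nabla\phi|)\preceq|\phi|. \tag{11}$$

### D. Bounding $\nabla^2\psi$

**Lemma 5** *If $F$ has depth $L$, there are $\beta_j\in\mathbb F$ with*

$$\Big|\nabla^2_{\boldsymbol z}\psi-\sum_j\beta_j\boldsymbol a_j\boldsymbol a_j^\top\Big|\preceq|\phi|. \tag{12}$$

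*Proof:* Write $t_j=\boldsymbol a_j^\top\boldsymbol z$ and $g_j=g_{1,j}$. The encoder output is $H(\boldsymbol y_1)$, where $H=\sum_{m\le R}h_m(V_m)$ and the $v_m=V_m(\boldsymbol y_1)$ are the units of level $L$.

*Step 1: Grouping the units.* For $j\ne j'$, the real linear map $\boldsymbol u\mapsto(\boldsymbol u\wedge\boldsymbol a_j,\boldsymbol u\wedge\boldsymbol a_{j'})$ is injective, so it has a real left inverse. Hence

$$|\nabla v_m|\le\max\big(|\nabla v_m\wedge\nabla t_j|,\,|\nabla v_m\wedge\nabla t_{j'}|\big).$$

We can therefore partition $[R]$ into sets $J_j$, some possibly empty, such that for $m\in J_j$ the unit $v_m$ is transversal to every $t_{j'}$ with $j'\ne j$.

*Step 2: Removing the other groups from $\partial_jH$.* We claim that for each $j$ there is $E_j\in\mathbb F$ with

$$|(\partial_jH)(\boldsymbol y_1)-E_j|\preceq|\phi|, \tag{13}$$

such that $E_j$ is a real rational function of boundedly many elements of the following kinds:

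1. the unit $t_j$;
2. derivatives $g_{j'}^{(b)}(t_{j'})$ of bounded order, for any $j'$;
3. values $W(\boldsymbol y_1)$, where $W$ is passive for all $t_{j'}$ with $j'\ne j$.

Let $\chi_i$ be the derivations for $t_j$, and put $W_i=\sum_{m\in J_j}(\chi_ih_m)(V_m)$. By Step 1 and Lemma 4(i), $W_i$ is passive for all $t_{j'}$ with $j'\neq j$. By (6),

$$\begin{aligned}\chi_i\phi={}&(\partial_jH)(\boldsymbol y_1)\,t_j^i+W_i(\boldsymbol y_1)+\sum_mh_m'(v_m)\,(\chi_iV_m)(\boldsymbol y_1)\\&+\sum_{m\notin J_j}(\chi_ih_m)(v_m)-(\chi_i\psi)(\boldsymbol s).\end{aligned}$$

Apply Lemma 2 to $\boldsymbol s$ and the $v_m$ with $m\notin J_j$, taking every $\lambda_e=1$. The resulting operator $P$, of order $p'$, annihilates the second line for all $i$. Its coefficients are rational in the derivatives of the $v_m$. By the chain rule and Lemma 4(i), they are rational in elements of kinds 2 and 3. In particular, they do not involve the functions $h_m$.

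Expand $\chi_iV_m$ by (9), and apply $P$. This gives

$$P\chi_i\phi=\sum_{b\le p'}\mu_b'(t_j^i)^{(b)}+P\big(W_i(\boldsymbol y_1)\big)+\sum_e\lambda'_e\,\zeta_{e,i}\big(U_e(\boldsymbol y_1)\big), \tag{14}$$

where $\mu'_{p'}=(\partial_jH)(\boldsymbol y_1)$. The last sum has boundedly many terms, and the $\lambda_e'$ do not depend on $i$. Each $U_e$ is zero or an encoder unit of level less than $L$. By Lemma 4, it is passive for, and transversal to, every unit of layer 1. Each $\zeta_{e,i}(U_e(\boldsymbol y_1))$ is therefore of kind 3.

Apply Lemma 3 to these sequences, with $\eta_{p'}=1$ and $\eta_b=0$ for $b<p'$. The $\xi_i$ are rational in elements of kinds 1 and 3. They do not depend on the $\lambda'_e$, which may involve every $h_m$. Multiplying (14) by $\xi_i$ and summing gives

$$\sum_i\xi_iP\chi_i\phi=(\partial_jH)(\boldsymbol y_1)+\sum_i\xi_iP\big(W_i(\boldsymbol y_1)\big).$$

The left side has size $\preceq|\phi|$. Thus $E_j=-\sum_i\xi_iP(W_i(\boldsymbol y_1))$ proves the claim.

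*Step 3: Moving $\boldsymbol z$ with the first-layer outputs held fixed.* The chain rule and (13) give

$$\Big|\nabla_{\boldsymbol z}\psi-\sum_j\boldsymbol a_j\,g_j'(t_j)E_j\Big|\preceq|\phi|. \tag{15}$$

For each $j'$, choose a derivation $\Delta_{j'}$ as in (10) for the unit $t_{j'}$. Take $\eta_b=g_{j'}^{(b+1)}(t_{j'})$ for $b=0$ and all orders up to the largest one in (15). As passive series, take all $W$ of kind 3 that occur in some $E_j$ with $j\ne j'$. Require also that $\Delta_{j'}\nabla\psi=0$. For $\boldsymbol u\in\mathbb R^n$, define the derivation

$$\mathcal D_{\boldsymbol u}=\boldsymbol u^\top\nabla_{\boldsymbol z}-\sum_{j'}(\boldsymbol a_{j'}^\top\boldsymbol u)\,\Delta_{j'} .$$

It satisfies $|\mathcal D_{\boldsymbol u}f|\preceq|f|$ and $\mathcal D_{\boldsymbol u}\nabla_{\boldsymbol z}\psi=(\nabla_{\boldsymbol z}^2\psi)\boldsymbol u$. By (10), it annihilates the elements of kind 2.

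Suppose that $\boldsymbol a_j^\top\boldsymbol u=0$. Then $\mathcal D_{\boldsymbol u}t_j=0$, and $\Delta_j$ does not occur in $\mathcal D_{\boldsymbol u}$. By (10) and the chain rule, $\mathcal D_{\boldsymbol u}$ also annihilates the elements of kind 3 in $E_j$.

The linear map $\boldsymbol u\mapsto\mathcal D_{\boldsymbol u}(g_j'(t_j)E_j)$ thus vanishes on $\boldsymbol a_j^\perp$. It equals $\beta_j\boldsymbol a_j^\top\boldsymbol u$ for some $\beta_j\in\mathbb F$. Applying $\mathcal D_{\boldsymbol u}$ to the vector in (15), for each coordinate vector $\boldsymbol u$, yields (12). ∎

### E. Returning to Real Encoders

We use two standard facts.

- *The valuative criterion* [17, §6.8]. Let $\mathcal J$ be an ideal of a Noetherian domain $\mathcal A$, and let $f\in\mathcal A$. Suppose that $f\in\mathcal J\mathcal V$ for every discrete valuation ring $\mathcal V$ between $\mathcal A$ and its fraction field. Then $f^m+b_1f^{m-1}+\dots+b_m=0$ for some $m\ge1$ and $b_i\in\mathcal J^i$.
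- *Cohen's theorem* [18, Ch. II, §4]. A complete discrete valuation ring containing a field $\mathbb K_0$ of characteristic zero is isomorphic over $\mathbb K_0$ to $\mathbb K[[\tau]]$, for some field $\mathbb K\supseteq\mathbb K_0$.

Deriving inequalities from integral dependence in this way follows Lejeune-Jalabert and Teissier [19].

*Proof of Lemma 1:* Let $T$ be an integer that serves in (11) and (12). Choose $k>\max(T,1)$ with $1-T/k\ge\theta$. Pad each hidden level to exactly $R$ units.

Let $\mathcal A$ be the polynomial ring over $\mathbb K_0$ whose variables are the weights $\boldsymbol\omega$ and the Taylor coefficients of orders $1,\dots,k$ of $\psi$ and the edge functions. The Taylor coefficients $\phi_\alpha$, $1\le|\alpha|\le k$, are real polynomials in these variables and $\boldsymbol\gamma$. Let $\mathcal I\subset\mathcal A$ be the ideal that they generate.

For depth $L$, put $f=\Pi(\nabla^2_{\boldsymbol z}\psi(\boldsymbol0))$. Here $\Pi$ belongs to a fixed basis of the real linear functionals that vanish on all $\boldsymbol a_j\boldsymbol a_j^\top$. For depth $L-1$, let $f$ be an entry of $\nabla\psi(\boldsymbol0)$.

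Any $\mathbb K_0$-algebra homomorphism $\mathcal A\to\mathbb K[[\tau]]$ gives a formal encoder and a series $\psi$, with higher coefficients set to zero. Put $\sigma=\max_{1\le|\alpha|\le k}|\phi_\alpha|\le1$. Then $|\phi|\le\max(\sigma,\rho^k)$, so (11) or (12) gives

$$|f|\le\rho^{-T}\max(\sigma,\rho^k)\quad\text{for every }\rho\in(0,1).$$

Neither $|f|$ nor $\sigma$ depends on $\rho$. Letting $\rho\to\sigma^{1/k}$ gives $|f|^k\le\sigma^{k-T}$, that is, $f^k\in\mathcal I^{k-T}\mathbb K[[\tau]]$. By Cohen's theorem, this applies to the completion of every $\mathcal V$ in the valuative criterion. We obtain an identity

$$f^{km}+b_1f^{k(m-1)}+\dots+b_m=0,\qquad b_i\in\mathcal I^{(k-T)i}. \tag{16}$$

Write each $b_i$ as a combination of products of $(k-T)i$ generators $\phi_\alpha$. Let $Q\in\mathbb R[\boldsymbol\gamma]$ be a common denominator of the coefficients, over the finitely many choices of $f$ and both depths.

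From now on, absolute values are the usual real ones. Substitute the actual Taylor coefficients at $\boldsymbol z$ into (16), and put $\sigma=\max_{1\le|\alpha|\le k}|\partial^\alpha\phi(\boldsymbol z)|$. The hypotheses give $|b_i|\le C\sigma^{(k-T)i}$. Every root of a monic polynomial with these coefficients has modulus at most $2\max_i|b_i|^{1/i}$. Hence $|f|\le C\sigma^{1-T/k}\le C'\sigma^\theta$, since $\sigma$ is bounded.

For symmetric $\boldsymbol S$, the values $\Pi(\boldsymbol S\oplus\boldsymbol0)$ all vanish exactly when $\boldsymbol S\in\mathcal Q_q$. This proves (5), and the bound for depth $L-1$ follows directly. ∎

### F. Generic Activations

We need a point with $Q\ne0$ above every $\boldsymbol s$. The next proof uses the infinite-codimension argument of singularity theory [20].

**Lemma 6** *For any nonzero polynomial $Q$, the activations that satisfy*

$$\min_{\boldsymbol s\in[-1,1]^D}\ \max_{\boldsymbol c\in[-1,1]^{D_q}}|Q(\boldsymbol\gamma(\boldsymbol s,\boldsymbol c))|>0 \tag{17}$$

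*form a full open set.*

*Proof:* Openness follows from compactness. Choose a private direction $\boldsymbol e=(\boldsymbol0,\boldsymbol e')$ such that $\boldsymbol A_1\boldsymbol e$ has no zero entry. By the chain rule, the $m$th Taylor coefficient of $\lambda\mapsto Q(\boldsymbol\gamma(\boldsymbol z+\lambda\boldsymbol e))$ is a polynomial $Q_m$ in $\boldsymbol\gamma(\boldsymbol z)$. Let $\mathcal Z_m$ be the complex algebraic set $Q_0=\dots=Q_m=0$. Its codimension does not change when unused variables are added.

We claim that this codimension tends to infinity. Take a point in an irreducible component of $\mathcal Z_m$. It prescribes finitely many Taylor coefficients of each activation at $0$. We extend them to complex polynomials with $g_{l,j}(0)=0$, one layer at a time.

Suppose that all $t_{l,j}(\boldsymbol e)\ne0$, as is true for $l=1$. Hermite interpolation then lets us also prescribe the value and any finite number of derivatives of $g_{l,j}$ at $t_{l,j}(\boldsymbol e)$. Choose the values so that $\boldsymbol A_{l+1}\boldsymbol y_l(\boldsymbol e)$ has no zero entry. Choose the derivatives to agree with a fixed point at which $Q\ne0$.

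The polynomial $\lambda\mapsto Q(\boldsymbol\gamma(\lambda\boldsymbol e))$ is now nonzero at $\lambda=1$. Some $Q_{m'}$ is therefore nonzero at the extended point, and it cuts the component properly. There are finitely many components, so the codimension eventually increases. This proves the claim.

Fix $m$ such that the codimension exceeds $D$, and let $k'$ bound the orders of the variables involved. Fix any $\boldsymbol g$. For tuples $\boldsymbol\pi$ of real polynomials of degree at most $k'$, map $(\boldsymbol s,\boldsymbol\pi)$ to $\boldsymbol s$ together with the Taylor coefficients of orders $0,\dots,k'$ of $\boldsymbol g+\boldsymbol\pi$ at the perturbed network's points $t_{l,j}(\boldsymbol s,\boldsymbol0)$. This map is a diffeomorphism, as one sees by inverting it layer by layer.

The preimage of $\mathcal Z_m$ is a finite union of manifolds of codimension greater than $D$. Its projection to $\boldsymbol\pi$ has measure zero. For every other $\boldsymbol\pi$ and every $\boldsymbol s$, the function $\lambda\mapsto Q(\boldsymbol\gamma(\boldsymbol s,\lambda\boldsymbol e'))$ has a nonzero Taylor coefficient at $0$. The inner maximum in (17) is then positive, and it is continuous in $\boldsymbol s$. ∎

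The generic set in Theorems 1 and 2 is the intersection of the sets (17) over the polynomials of Lemma 1, for both views, all $R$, and all rational $\theta$.

### G. Estimating Derivatives of the Residual

Put $h_0=(\log(2N/\delta)/N)^{1/d}$. The following is a sampling inequality of the kind used in scattered data approximation [21].

**Lemma 7** *Let $r>k$ and $B>0$. With probability at least $1-\delta$, every $\Phi$ on $[-1,1]^d$ with $\|\Phi\|_{C^r}\le B$ and sample mean square at most $v$ satisfies*

$$\|\Phi\|_{C^k}\le C\big(v^{(r-k)/(2r+d)}+h_0^{\,r-k}\big), \tag{18}$$

*where $C$ depends only on $B,r,d$, and $p_0$.*

*Proof:* We may assume that $h_0$ and $v$ are small, since (18) is otherwise trivial. Divide the domain into equal cubic cells whose side lies between $C_1h_0$ and $2C_1h_0$. For large $C_1$, the Chernoff and union bounds show that, with probability at least $1-\delta$, each cell contains at least half its expected number of samples. We work on this event.

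Let $\mathcal C$ be a subcube of side $h\in[C_2h_0,2]$, and let $\pi$ be a polynomial of degree less than $r$. By Markov's inequality for polynomials, $|\pi|\ge\frac12\sup_{\mathcal C}|\pi|$ on a smaller cube in $\mathcal C$ whose side is a fixed fraction of $h$. For large $C_2$, this cube contains at least $Nh^d/C$ samples. Therefore

$$\sup_{\mathcal C}|\pi|^2\le\frac{C}{|\mathcal S|}\sum_{\boldsymbol w\in\mathcal S}\pi(\boldsymbol w)^2,\qquad|\mathcal S|\ge Nh^d/C,$$

where $\mathcal S$ is the set of samples in the smaller cube.

Take $\pi$ to be the Taylor polynomial of $\Phi$ at any point of $\mathcal C$, so that $|\Phi-\pi|\le Ch^r$ on $\mathcal C$. Then $\sup_{\mathcal C}|\pi|\le C(v^{1/2}h^{-d/2}+h^r)$. By Markov's inequality, the derivatives of $\Phi$ of order at most $k$ at that point are at most $Ch^{-k}(v^{1/2}h^{-d/2}+h^r)$. Choose $h=\max(C_2h_0,v^{1/(2r+d)})$. ∎

### H. Final Bound

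*Proof of Theorem 1:* The lower bound in (4) is the triangle inequality.

For the upper bound, choose a rational $\theta\in(1-\epsilon,1)$. Let $k$ be the larger of the two integers given by Lemma 1 for the two views. Choose $r>k$ such that

$$\frac{\theta(r-k)}{2r+d}\ge\frac12-\epsilon,\qquad\frac{\theta(r-k)}d\ge\kappa .$$

Fix one output coordinate $F^{(q)}$. Identity edges let us increase its depth to $L$, or to $L-1$ for the shallow encoder in (b). Define

$$\Phi=F^{(1)}\circ\boldsymbol G^{(1)}-F^{(2)}\circ\boldsymbol G^{(2)},\qquad \psi(\boldsymbol s)=F^{(2)}(\boldsymbol G^{(2)}(\boldsymbol s,\boldsymbol0)).$$

Both functions are bounded in $C^r$, uniformly over the class. Put $\sigma=\|\Phi\|_{C^k}$. The residuals $\phi_q=F^{(q)}\circ\boldsymbol G^{(q)}-\psi$ are

$$\phi_1=\Phi(\boldsymbol s,\boldsymbol c^{(1)},\boldsymbol0),\qquad \phi_2=\Phi(\boldsymbol s,\boldsymbol0,\boldsymbol0)-\Phi(\boldsymbol s,\boldsymbol0,\boldsymbol c^{(2)}).$$

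Thus $\|\phi_q\|_{C^k}\le2\sigma$.

For each $\boldsymbol s$ and $q$, apply Lemma 1 at a private vector that attains the maximum in (17). This gives $\mathrm{dist}(\nabla^2\psi(\boldsymbol s),\mathcal Q_q)\le C\sigma^\theta$, uniformly in $\boldsymbol s$. Under Assumption 3, the sum of the two distances is a norm. Hence $\|\nabla^2\psi\|\le C\sigma^\theta$ everywhere.

By Taylor's theorem, $\psi$ is within $C\sigma^\theta$ of an affine function. Both $F^{(q)}\circ\boldsymbol G^{(q)}$ are within $C\sigma^\theta+2\sigma\le C'\sigma^\theta$ of the same function. In case (b), Lemma 1 bounds $\nabla\psi$ instead, so this function can be taken to be constant.

Finally, bound $\sigma$ by Lemma 7 with $v=v_N$, and combine the $D$ coordinates. Since $v_N$ and $\mathrm{err}$ are bounded over the class, the choice of $r$ gives (4). ∎

## V. Sharpness and Limitations

### A. Proof of Theorem 2

If $v_\infty=0$, then $\Phi\equiv0$ by continuity and Assumption 1. The argument of Section IV-H applies with $\sigma=0$. If either encoder has depth less than $L$, the common output is constant, which contradicts whitening. This proves (a). At depth $L$ and under Assumption 3, the output is affine, and whitening makes it nonsingular.

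Conversely, let $\boldsymbol0\ne\boldsymbol S\in\mathcal Q_1\cap\mathcal Q_2$. In each view, the inverse network has $\boldsymbol y_1$ as its level $L$. Both $\boldsymbol s$ and

$$\boldsymbol s^\top\boldsymbol S\boldsymbol s=\sum_j\beta_j\big(g_{1,j}^{-1}(y_{1,j})\big)^2$$

are sums of univariate functions of these units. Both views can therefore output $\boldsymbol s+\varsigma(\boldsymbol s^\top\boldsymbol S\boldsymbol s)\boldsymbol e_1$ at depth $L$. This map is non-affine, and it is injective for small $\varsigma>0$. Whitening is absorbed into the last edge functions. This proves (b).

For (c), compute $\boldsymbol s$ at depth $L$, apply $u\mapsto u+u^3$ to each coordinate, pad with identity edges, and whiten. ∎

### B. Limitations

Some restriction on the activations is necessary. If $L\ge2$ and the first-layer activations are identities, the model really has depth $L-1$. The construction in (c) then works at depth $L$.

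The constant $C$ cannot be uniform in $(R,\Lambda)$. Every polynomial is a linear combination of powers of linear forms. In an invertible model, encoders of growing width and norm can therefore approximate $s_i+s_i^3$ uniformly in both views. Their loss tends to zero while their error does not. So width has no effect on exact identifiability, but capacity does affect stability. This is consistent with the trade-off observed in [2].

The smoothness order $r$ and the constant $C$ are not explicit and may be very large. For $L=1$, the result of [2] needs only four derivatives and no genericity of the activations, and it allows $\boldsymbol s$ to lie on a curve. It is therefore not a special case of Theorem 1. We do not analyze the optimization of (2), and we report no experiments.

## VI. Conclusions

The affine identifiability of DeepCCA extends from one post-nonlinear layer to generic networks of any depth. It requires encoders of the right depth, but they may have any finite width. For sufficiently smooth encoders, the identification error is nearly the square root of the training loss, up to a rapidly decaying sampling term. The results also give a principle for model selection: for a generic invertible model, the correct depth is the smallest one at which whitened encoders can match exactly. Explicit constants, and the removal of $\epsilon$ from (4), remain open.
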